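# Coresets at High Precision: From Carathéodory's Theorem to a Classification of Semialgebraic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-coreset is a reweighted subset of a dataset that gives the cost of every query up to a factor $1\pm\varepsilon$. For a few losses, such as the least-squares error of pose estimation, Carathéodory's theorem gives exact coresets of constant size. General constructions need a number of points that is polynomial in $1/\varepsilon$. We determine what can happen in between.

We prove that for *every* semialgebraic loss, the worst-case coreset size is constant, $(\log 1/\varepsilon)^{\Theta(1)}$, $(1/\varepsilon)^{\Theta(1)}$, or infinite. In the first case exact coresets exist. If size $\varepsilon^{-o(1)}$ is possible for points in $\mathbb R^m$, then so is size $O(\log^{2m}(1/\varepsilon))$, and Carathéodory's theorem attains it. There is then also a deterministic one-pass algorithm with polylogarithmic memory and update time.

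For pose estimation, the reprojection error of a camera with bounded field of view and depth range has polylogarithmic coresets, and one subset can serve all frames of a moving camera. Robust losses, multiple bodies and closest-point matching need at least polynomial size.

**Keywords:** coresets, Carathéodory, semialgebraic geometry, pose estimation

## 1 Introduction and Motivation

Nasser, Jubran and Feldman (2015) track a rigid body through a few of its markers, with no loss of accuracy. Their basic tool is the *mean coreset*, a small weighted subset with the same mean as the input. It applies because a sum of squared distances depends on finitely many moments of the data. They ask for extensions to other cost functions and inputs, including outliers, unknown matching and several bodies. They also note that their guarantee does not cover the Perspective-$n$-Point (PnP) problem.

Behind these questions is a general one: for which losses is accuracy cheap? A coreset of size $\mathrm{polylog}(1/\varepsilon)$ is almost as useful as an exact one, since its size is polynomial in the number of correct digits. A coreset of size $\varepsilon^{-c}$ is exponential in that number.

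We have three aims:

(i) to classify all semialgebraic losses by the price of accuracy;

(ii) to show that mean coresets achieve high accuracy whenever any method does;

(iii) to place the pose-estimation problems above in this classification.

A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. This includes every loss built from arithmetic, roots, comparisons, and minimization over a fixed number of auxiliary variables. It need not be continuous or bounded.

**Definition 1 (Coreset).** A *loss* is a semialgebraic function $f:X\times\Theta\to[0,\infty)$ with $X\subseteq\mathbb R^m$. For a finite set $P\subseteq X$ with positive weights $w$, let
$$\mathrm{cost}_w(\theta)=\sum_{x\in P}w(x)f(x,\theta).$$
An *$\varepsilon$-coreset* is a function $u:P\to[0,\infty)$ such that $|\mathrm{cost}_u(\theta)-\mathrm{cost}_w(\theta)|\le\varepsilon\,\mathrm{cost}_w(\theta)$ for every query $\theta\in\Theta$. Its *size* is the size of its support. Let $s(\varepsilon)$ be the least size that suffices for every $(P,w)$, or $\infty$ if there is none.

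**Theorem 2 (Classification).** *Every loss belongs to exactly one of the following classes. The constants $c,C>0$ depend only on the loss, and the bounds hold for all sufficiently small $\varepsilon$.*

- **I.** $s(0)<\infty$. *This happens exactly when the functions $f(x,\cdot)$ span a finite-dimensional space.*
- **II.** $\log^{c}(1/\varepsilon)\le s(\varepsilon)\le C\log^{2m}(1/\varepsilon)$.
- **III.** $\varepsilon^{-c}\le s(\varepsilon)\le\varepsilon^{-2+c}$.
- **IV.** $s(1/2)=\infty$.

*The lower bounds in II and III also hold for the number of bits of any data structure that answers all queries within $1\pm\varepsilon$.*

*In class II, a deterministic algorithm maintains an $\varepsilon$-coreset of the first $n$ points of a stream, of size $O(\log^{2m}(n/\varepsilon))$, in $\log^{O(1)}(n/\varepsilon)$ time per point.*

The main content is the two gaps, between I and II and between II and III. For example, no semialgebraic loss has coreset size $\log\log(1/\varepsilon)$ or $\exp\sqrt{\log(1/\varepsilon)}$.

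The reason is that the singularities of $f(\cdot,\theta)$ in the complex plane either stay fixed or move with the query. Fixed singularities give exact coresets. Singularities that move at a safe distance from the data cost logarithms. A singularity that can be steered along the data, or a transition that can be steered through all scales, costs a power of $1/\varepsilon$.

**Scope.** The loss and its dimension are fixed, and the constants may be large. We do not determine the exponents within each class. Running times count real arithmetic operations and evaluations of fixed semialgebraic functions.

## 2 Related Work and Comparison

**Exact coresets.** The mean coreset of Nasser et al. (2015) was accelerated by Maalouf et al. (2019). Jubran et al. (2019) survey problems with exact coresets. The Kabsch coreset of Nasser et al. is designed to preserve the optimal pose, whereas we preserve the cost of every query.

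**General upper bounds.** Sensitivity sampling (Langberg and Schulman 2010; Feldman and Langberg 2011) and discrepancy (Matoušek et al. 1993; Karnin and Liberty 2019) give sizes polynomial in $1/\varepsilon$. We use the sensitivity normalization, and the upper bound in class III follows from these methods.

**Low-rank approximation.** Analytic kernels have approximations of polylogarithmic rank (Greengard and Rokhlin 1987; Altschuler and Parrilo 2021). Applying Carathéodory's theorem to approximate features is also known (Turner et al. 2021; Hayakawa et al. 2022). These are sufficient conditions. We prove a converse: a semialgebraic loss with subpolynomial coresets must have such features.

**Lower bounds and classifications.** The closest earlier dichotomy that we know concerns the single family $|\langle x,\theta\rangle|^p$ in fixed dimension. Even integers $p$ allow exact summaries, and other values need polynomial size (Bourgain et al. 1989; Li et al. 2023). Zero-one laws for streaming (Braverman and Ostrovsky 2010) concern the dependence on the input size. We know of no earlier gap theorem in $\varepsilon$ for general losses.

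**Tame geometry.** Yomdin (2008) and Binyamini and Novikov (2019) cover semialgebraic sets by polylogarithmically many analytic charts, and our induction on coordinates follows their approach. Their charts may depend on all parameters of a family. A coreset needs charts common to all queries, and the main work here is to show that these exist unless coresets are large.

**Pose estimation.** Fast PnP solvers often minimize a point-to-line error, which compresses to a fixed matrix (Jubran et al. 2022). Chen et al. (2026) give a certifiable solver for the maximum-likelihood formulation. We compress the reprojection error itself to a subset of the input. Table 1 summarizes the applications.

*Table 1. Pose-estimation losses, where $g,g_1,g_2$ are rigid motions.*

| Loss | Class | Reference |
|---|---|---|
| Least squares, $\lVert gp-q\rVert^2$ | I | Mean coreset of Nasser et al. |
| Reprojection error, bounded view | II | Theorem 15 |
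| $\omega(\lVert gp-q\rVert)$, $\omega$ not an even polynomial | III or IV | Corollary 14 |
| Two bodies, $\min_j\lVert g_jp-q\rVert^2$ | III or IV | Corollary 14 |
| Closest-point matching | III or IV | Corollary 14 |

## 3 Warm up: From Losses to Kernels

We use the mean coreset in the following form. Given a distribution on finitely many vectors in $\mathbb R^r$, one can compute in polynomial time a distribution on at most $r+1$ of them with the same mean (Nasser et al. 2015). If the functions $f(x,\cdot)$ span a finite-dimensional space, applying this to their coordinates gives $s(0)<\infty$.

This section reduces the general case to a question about bounded kernels. Assume that $s_0=s(1/2)$ is finite. After a semialgebraic change of each coordinate, assume also that $X\subseteq(0,1)^m$. The constants $c,C$ may change from line to line.

**Lemma 3.** *Every weighted set has total sensitivity*
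$$T=\sum_{x\in P}\ \sup_{\theta:\ \mathrm{cost}_w(\theta)>0}\frac{w(x)f(x,\theta)}{\mathrm{cost}_w(\theta)}\le 80s_0 .$$

*Proof.* Ignore points with $f(x,\cdot)\equiv0$. For every other $x$, choose a query $\theta_x$ at which the ratio, denoted $p_x$, is at least half its supremum. Keep each $x$ independently with probability $p_x/20$, and give it weight $20w(x)/p_x$.

A kept point $x$ contributes $20\,\mathrm{cost}_w(\theta_x)$ at $\theta_x$. By Markov's inequality, with probability at least $1/2$ the other points contribute at most $2\,\mathrm{cost}_w(\theta_x)$. Hence there is a weighted set $S$ of at least $T/80$ points in which each $x$ contributes, at $\theta_x$, at least ten times as much as all the others together.

A $1/2$-coreset of $S$ multiplies each weight by at most $\frac32\cdot\frac{11}{10}<2$. If it omitted $x$, it would report at most $2/11$ of the cost at $\theta_x$. It therefore keeps all of $S$, and $|S|\le s_0$. ∎

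**Definition 4 (Normalized kernel).** An *anchor* $a$ is a list of $s_0$ points of $X$ with nonnegative weights. Let
$$\mu_a(x)=\inf\{\mu\ge0:\ f(x,\theta)\le\mu\,\mathrm{cost}_a(\theta)\text{ for all }\theta\},\qquad h_a(x,\theta)=\frac{f(x,\theta)}{\mu_a(x)\,\mathrm{cost}_a(\theta)} .$$
Set $h_a(x,\theta)=0$ if $x\notin X$, if $\mu_a(x)\in\{0,\infty\}$, or if $\mathrm{cost}_a(\theta)=0$.

Anchors have a fixed number of parameters, so $h$ is semialgebraic in $(a,x,\theta)$. It takes values in $[0,1]$, and $f=\mu_a\cdot\mathrm{cost}_a\cdot h_a$ wherever $\mu_a$ is finite.

> **Algorithm 1: Feature-Coreset$(P,w,a,\Phi_a)$**
>
> **Input:** A weighted set, an anchor with $\mu_a<\infty$ on $P$, and a map $\Phi_a:X\to\mathbb R^r$.
>
> **Output:** Weights $u$ supported on at most $r+1$ points.
>
> 1. Discard the points with $\mu_a(x)=0$, and set $W\gets\sum_x w(x)\mu_a(x)$.
> 2. Compute a mean coreset $v$ of the vectors $\Phi_a(x)$ under the distribution $w\mu_a/W$.
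> 3. Return $u=Wv/\mu_a$.

**Overview of Algorithm 1 and its correctness.** Suppose that for some map $\Psi_a:\Theta\to\mathbb R^r$,
$$|h_a(x,\theta)-\langle\Phi_a(x),\Psi_a(\theta)\rangle|\le\eta\quad\text{for all }x,\theta. \tag{1}$$
The two distributions give the inner product the same mean. Hence
$$|\mathrm{cost}_u(\theta)-\mathrm{cost}_w(\theta)|\le 2\eta W\,\mathrm{cost}_a(\theta). \tag{2}$$
If $a$ is a $1/2$-coreset of $(P,w)$, then $W\le160s_0$ by Lemma 3 and $\mathrm{cost}_a\le\frac32\mathrm{cost}_w$. The output is then an $O(\eta)$-coreset.

For lower bounds we measure how independent the queries can be.

**Definition 5 (Wide family).** A *kernel family* is any semialgebraic function $h_a(x,\theta)\in[0,1]$, with $x\in(0,1)^m$ and a parameter $a$. Its *columns* are the functions $h_a(\cdot,\theta)$ and its *rows* are the functions $h_a(x,\cdot)$. Put
$$\gamma(K)=\sup_{a,\theta_1,\dots,\theta_K}\ \inf_{\|\alpha\|_2=1}\ \sup_x\Big|\sum_{j=1}^K\alpha_jh_a(x,\theta_j)\Big| .$$
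The family is *wide* if there is $C$ such that $\gamma(K)\ge K^{-C}$ for all large $K$.

**Lemma 6.** *For the normalized kernel, $\varepsilon<\gamma(K)/(16K^2)$ implies $s(\varepsilon)\ge K-s_0$. The same bound holds for the bits of any data structure with error $1\pm\varepsilon$.*

*For a kernel family of the form $f(x_b(u),\theta_b(y))/\beta_b$, with parameter $b$ and $\beta_b>0$, the bound is $K$, and $s_0$ need not be finite.*

*Proof.* Write $\gamma=\gamma(K)$. Choose $a,\theta_1,\dots,\theta_K$ for which the infimum exceeds $\gamma/2$. No column is zero, so $\mathrm{cost}_a(\theta_j)>0$ for all $j$.

Consider the vectors $\alpha\in\mathbb R^K$ with $\sum_j\alpha_jh_a(z,\theta_j)=0$ for every anchor point $z$. Let the columns of $B$ be an orthonormal basis of this space, whose dimension is $k\ge K-s_0$. Put $v(x)=(h_a(x,\theta_j))_{j\le K}\,B$.

Choose $x_1,\dots,x_k$ so that the matrix $G$ with rows $v(x_i)$ has at least half the supremal absolute determinant. By Cramer's rule, every $v(x)$ is a combination of these rows with coefficients in $[-2,2]$. Every unit vector $\beta$ thus satisfies
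$$\gamma/2<\sup_x|v(x)\beta|\le2\sqrt K\,\|G\beta\|_2 .$$
So the least singular value of $G$ exceeds $\gamma/(4\sqrt K)$.

Take as input the anchor together with the points $x_i$, with weights $1/\mu_a(x_i)$. Its cost is at most $2K\,\mathrm{cost}_a$. Now change the anchor weights arbitrarily, and add $r_i/\mu_a(x_i)$ to the weight of $x_i$. Let $e_j$ be the change of cost at $\theta_j$, divided by $\mathrm{cost}_a(\theta_j)$. Then $eB=rG$, so
$$\|r\|_2\ge1\quad\Longrightarrow\quad\max_j|e_j|>\gamma/(4K)>4K\varepsilon .$$

Omitting $x_i$ means $r_i=-1$, so an $\varepsilon$-coreset keeps every $x_i$. Likewise, two inputs that contain different subsets of the $x_i$ cannot share valid answers to all queries. A data structure therefore needs $2^k$ states.

For the last claim, repeat the proof with no anchor points, with unit weights, and with $\beta_b$ in place of $\mathrm{cost}_a$. ∎

## 4 The Gap between Polylogarithmic and Polynomial Size

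We show that a kernel family that is not wide satisfies (1) with polylogarithmic $r$.

### 4.1 Tools

We use the following standard facts; see Bochnak et al. (1998).

- **(S1)** First-order definitions preserve semialgebraicity, and choices can be made semialgebraically. In a semialgebraic family of sets, the number of connected components is a bounded semialgebraic function of the parameter. In a family of univariate functions, each is monotone and analytic between boundedly many break points. A semialgebraic function is analytic outside a proper algebraic subset.
- **(S2)** For large $N$, a semialgebraic function of $N$ is a convergent Laurent series in $N^{-1/q}$ for some integer $q$. It is eventually zero or asymptotic to a multiple of a power of $N$.
- **(S3)** For a semialgebraic family of functions $\varphi$ on $(0,1)$ there is a constant $D$ with two properties. Each $\varphi$ satisfies $F(x,\varphi(x))=0$ for a nonzero polynomial $F$ of degree at most $D$. Each also has at most $D$ exceptional points in $\mathbb C$, and extends holomorphically to every disc with diameter in $(0,1)$ that avoids them. These points are the break points and the zeros of the discriminant and leading coefficient of a square-free $F$.
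- **(S4)** For a semialgebraic family of functions there is $k$ such that every $C^k$ member is analytic (Tamm 1981; with parameters, van den Dries and Miller 1994).
- **(S5)** A real formal power series that is algebraic over the polynomials converges near the origin (Bochnak et al. 1998, Section 8.1).

Let $\mathrm{rad}(\varphi,x)$ be the supremum of the $r$ for which $\varphi$ is defined on $(x-r,x+r)$ and extends from there holomorphically to the disc $\mathbb D(x,r)$. It is zero if $\varphi$ is not analytic at $x$. Part (b) of the next lemma is a form of the Bernstein inequality of Roytwarf and Yomdin (1997).

**Lemma 7.** *Let $\varphi_b:(0,1)\to[0,1]$ be a semialgebraic family.*

*(a) $\mathrm{rad}(\varphi_b,x)$ is semialgebraic in $(b,x)$.*

*(b) If $r\le\mathrm{rad}(\varphi_b,x)$, then $|\varphi_b|\le C$ on $\mathbb D(x,r/2)$.*

*Proof.* (a) Choose the polynomial $F_b$ of (S3) semialgebraically. The graph of any holomorphic extension lies in the complex curve $F_b=0$. Take a cylindrical cell decomposition of the set
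$$\{(b,x,r,z,Y):\ |z-x|<r,\ F_b(z,Y)=0\},$$
treating complex numbers as pairs of reals. For fixed $(b,x,r)$ it cuts the disc, up to finitely many points, into connected cells. Over each cell the curve is a disjoint union of continuous graphs, and an extension must follow one of them.

This leaves finitely many semialgebraic candidates. The statement that a candidate extends continuously, is complex differentiable, and agrees with $\varphi_b$ on the diameter is first order.

(b) Rescale to the unit disc, and suppose that the maxima of a sequence of members on $\mathbb D(0,1/2)$ tend to infinity. Each member takes the values $2$ and $3$ at most $D$ times. Pass to a subsequence along which these points converge.

By Montel's theorem the sequence is normal outside a finite set. No limit is identically $\infty$, because the functions are bounded on the real diameter. So a subsequence is bounded on some circle of radius between $1/2$ and $1$, contrary to the maximum principle. ∎

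The next lemma shows that a singularity close to the real line, however weak, is detected by real divided differences of one fixed order.

**Lemma 8.** *Let $H_N(u)$ be semialgebraic in $(N,u)$, for large $N$ and $|u|<1$. Suppose that for each $k\ge0$, the divided differences $H_N[u_0,\dots,u_k]$ are bounded as $N\to\infty$, uniformly over distinct nodes. Then $\mathrm{rad}(H_N,0)$ is bounded away from zero as $N\to\infty$.*

*Proof.* Bounded divided differences of order $k+1$ make a function $C^k$. By (S4), $H_N$ is analytic on $(-1,1)$ for large $N$.

Write $\tau=1/N$ and $H(\tau,u)=H_N(u)$. There are nonzero polynomials $F(\tau,u,Y)$ and $E(\tau,u)$ such that, wherever $E\ne0$, the function $H$ is analytic, $F(\tau,u,H)=0$, and $\partial_YF(\tau,u,H)\ne0$. Choose $b$ with $E(\tau,b\tau)\not\equiv0$, and put
$$g_j(\tau)=\frac1{j!}\,\partial_u^jH(\tau,b\tau).$$
These functions are analytic on a common interval $(0,\tau_1)$, and each is bounded as $\tau\to0$. By implicit differentiation, each is a rational function of $\tau$ and $g_0(\tau)$.

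By (S2), $g_0$ is a convergent power series in $t=\tau^{1/q}$ for some $q$. Every $g_j$ is then a bounded quotient of such series, so it is a convergent power series in the same $t$. The formal series
$$G(t,v)=\sum_jg_j(t^q)v^j\in\mathbb R[[t,v]]$$
satisfies $F(t^q,bt^q+v,G)=0$. By (S5) it converges for $|t|,|v|<r$, for some $0<r<1$.

By the identity theorem, its coefficient of $v^j$ equals $g_j(t^q)$ whenever $0<t<r$ and $t^q<\tau_1$. Thus, for all large $N$, the Taylor series of $H_N$ at $b/N$ has radius at least $r$. Since $H_N$ is analytic, $\mathrm{rad}(H_N,0)\ge r/2$ for large $N$. ∎

We prove wideness by the following test.

**Lemma 9.** *Suppose that for every large $K$, some $h_a$ has columns $\varphi_1,\dots,\varphi_{K^3}$, and there are linear functionals $\lambda_1,\dots,\lambda_{K^3}$, such that:*

- *$|\lambda_i\varphi|\le K^C\sup|\varphi|$ for every $\varphi$;*
- *$|\lambda_j\varphi_j|\ge1$ for every $j$;*
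- *for every $j$, at most $CK$ indices $i$ have $|\lambda_i\varphi_j|>1/(2K)$.*

*Then the family is wide.*

*Proof.* Join $i\ne j$ if $|\lambda_i\varphi_j|$ or $|\lambda_j\varphi_i|$ exceeds $1/(2K)$. The average degree is at most $2CK$, so Turán's theorem gives an independent set of size $K$. Let $\alpha$ be a unit vector on this set, and let $\alpha_i$ be its coordinate of largest absolute value. Then
$$\Big|\lambda_i\sum_j\alpha_j\varphi_j\Big|\ge|\alpha_i|/2\ge\frac1{2\sqrt K}.$$
Hence $\gamma(K)\ge K^{-C-1}$ for large $K$. ∎

### 4.2 One variable

In this subsection $m=1$ and $h$ is not wide. Put $\rho_a(x)=\inf_\theta\mathrm{rad}(h_a(\cdot,\theta),x)$, which is semialgebraic by Lemma 7(a).

**Lemma 10 (Singularities keep their distance).** *There is $N_0\ge1$ such that, for every $a$, every open interval $I\subseteq(0,1)$ contains a point with $\rho_a\ge|I|/N_0$.*

*Proof.* Otherwise, for every real $N\ge1$ there are $a$ and $I$ with $\rho_a<|I|/N^2$ throughout $I$. Choose them semialgebraically in $N$, and rescale $I$ to $(0,1)$. For each $y\in(0,1)$, choose semialgebraically a column $\varphi_{N,y}$ with $\mathrm{rad}(\varphi_{N,y},y)<N^{-2}$.

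Fix $y$ and put $H_N(u)=\varphi_{N,y}(y+u/N)$. Then $\mathrm{rad}(H_N,0)<1/N$. By Lemma 8, the divided differences of some order $k$ are unbounded as $N\to\infty$. Choosing the nodes semialgebraically and applying (S2), we get an integer $q$ with the following property:

$(*)$ for every $N\ge q$ there are nodes $u_0,\dots,u_k\in(-1,1)$, pairwise at least $N^{-q}$ apart, with $|H_N[u_0,\dots,u_k]|\ge N^{1/q}$.

For each pair $(k,q)$, the set of $y$ that satisfy $(*)$ is semialgebraic. These countably many sets cover $(0,1)$. One of them is therefore infinite, and so contains a compact interval $J$ of positive length. Fix this pair.

Given $K$, take $K^3$ equally spaced points $y_j\in J$. Let $N=K^{4q}$ and $\varphi_j=\varphi_{N,y_j}$. Define $\lambda_j\varphi$ as $N^{-1/q}$ times the divided difference of $u\mapsto\varphi(y_j+u/N)$ at the nodes that $(*)$ provides for $y_j$. Its norm is at most $(k+1)N^{qk}$, and $|\lambda_j\varphi_j|\ge1$.

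For large $K$ the discs $\mathbb D(y_i,4/N)$ are disjoint. By (S3), $\varphi_j$ extends holomorphically to all but $D$ of them. On each such disc, Lemma 7(b) and Cauchy's estimates give $|\lambda_i\varphi_j|\le CK^{-4}$. By Lemma 9 the family is wide, a contradiction. ∎

Cut $(0,1)$ at boundedly many points, semialgebraic in $a$, so that $\rho_a$ is monotone on each remaining interval. We call these intervals *arms*. Parametrize an arm as $x=y\pm t$, $0<t<\ell$, starting from the end where $\rho_a$ is smallest. By Lemma 10 and monotonicity, $\rho_a\ge t/N_0$.

Write $\varphi_\theta(t)=h_a(y\pm t,\theta)$. Lemma 7(b) gives
$$|\varphi_\theta|\le C\ \text{ on }\mathbb D\big(t,\,t/(2N_0)\big),\qquad 0<t<\ell. \tag{3}$$
An arm still contains infinitely many dyadic scales. We show next that only logarithmically many of them matter. Put $V(t)=\sup_\theta|t\varphi_\theta'(t)|$.

**Lemma 11 (Few scales matter).** *There is $C$ such that the following hold for all $a$, all arms and all $0<\eta\le1/2$.*

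*(a) If $V\ge\eta$ on $[t_1,t_2]$, then $t_2\le\eta^{-C}t_1$.*

*(b) If $V\le\eta$ on $[t_1,t_2]$, then $|\varphi_\theta(t_2)-\varphi_\theta(t_1)|\le C\eta$ for every $\theta$.*

*Proof.* (a) Let $R(\eta)$ be the supremum of $t_2/t_1$ over all such intervals in all arms. It is semialgebraic and nonincreasing. If it is finite for every $\eta>0$, the claim follows from (S2).

Suppose that $R(\eta)=\infty$ for some fixed $\eta$. For every $K$, some arm has $V\ge\eta$ at points $\bar t_j=2^j\bar t_0$, for $j\le K^3+1$. Choose columns $\varphi_j$ with $|\bar t_j\varphi_j'(\bar t_j)|\ge\eta/2$. By (3), $|t^2\varphi_j''(t)|\le C$. So for a small constant $\kappa\in(0,1)$, the functionals
$$\lambda_i\varphi=\frac4{\kappa\eta}\big(\varphi((1+\kappa)\bar t_i)-\varphi(\bar t_i)\big)$$
satisfy $|\lambda_j\varphi_j|\ge1$. Columns have uniformly bounded variation by (S1), so $\sum_i|\lambda_i\varphi_j|\le C$. At most $2CK$ terms of this sum exceed $1/(2K)$. By Lemma 9 the family is wide, a contradiction.

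(b) Otherwise, for every $N$ we can choose semialgebraically a counterexample with $|\varphi_\theta(t_2)-\varphi_\theta(t_1)|\ge N\eta$. Integrating $|\varphi_\theta'(t)|\le\eta/t$ gives $t_2/t_1\ge e^N$, contrary to (S2). ∎

### 4.3 Any number of variables

**Theorem 12.** *If a kernel family is not wide, then for every $0<\eta\le1/2$ and every $a$, (1) holds with $r=O(\log^{2m}(1/\eta))$. The vector $\Phi_a(x)$ can be computed in $\log^{O(1)}(1/\eta)$ time.*

*Proof.* We first prove a stronger claim for $m=1$. There is one semialgebraic function $\xi(a,\tau)\in(0,1)$ with the following property. For every $\eta$ there is a set $\mathcal T$ of $O(\log^2(1/\eta))$ values of $\tau$, independent of $a$, such that every $(a,x)$ has coefficients $c_\tau$ with
$$\sup_\theta\Big|h_a(x,\theta)-\sum_{\tau\in\mathcal T}c_\tau h_a(\xi(a,\tau),\theta)\Big|\le C\eta,\qquad\sum_\tau|c_\tau|\le\eta^{-C}. \tag{4}$$

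Cut each arm further at boundedly many points, semialgebraic in $(a,\eta)$, so that each remaining interval has either $V<\eta$ throughout or $V\ge\eta$ throughout. Take every cut point as a node. In an interval with $V<\eta$, take the midpoint, which suffices by Lemma 11(b).

An interval $(t_1,t_2)$ with $V\ge\eta$ has $t_1>0$ and $t_2\le\eta^{-C}t_1$ by Lemma 11(a). Put $\kappa=1/(8N_0)$ and $k=\lceil\log_2(1/\eta)\rceil$, and take the nodes
$$t_1(1+\kappa)^i(1+\kappa j/k),\qquad 0\le i\le C\log(1/\eta),\quad 0\le j<k .$$
Every $t$ in the interval lies in some $[t',(1+\kappa)t']$ with $t'=t_1(1+\kappa)^i$. Interpolate at the $k$ nodes with this $i$. By (3), every column is bounded on $\mathbb D(t',4\kappa t')$, so the interpolation error is at most $C3^{-k}\le C\eta$. The absolute values of the Lagrange coefficients sum to at most $(2e)^k$.

Let $\tau$ record $\eta$, the index of the cut point or interval, and the numerical factor that multiplies $t_1$. The node is then a fixed semialgebraic function of $(a,\tau)$. Nodes that are undefined or fall outside $(0,1)$ are never used, and we set them to $1/2$. This proves (4).

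We now use induction on $m$. The case $m=0$ has $r=1$. Write $x=(x',x_m)$ and regard $(a,x')$ as the parameter. Restricting rows cannot increase $\gamma$, so this one-variable family is not wide. By (4), $h_a(x,\theta)$ is within $\eta/2$ of a combination of $O(\log^2(1/\eta))$ functions
$$h'_{a,\tau}(x',\theta)=h_a\big(x',\xi(a,x',\tau),\theta\big).$$
The coefficients do not depend on $\theta$, and their absolute values sum to at most $\eta^{-C}$.

The function $h'$ is a single kernel family in $m-1$ variables, independent of $\eta$. Each $h'_{a,\tau}$ consists of rows of $h_a$, so $h'$ is not wide. Apply the induction hypothesis to $h'$ with error $\eta^{C+1}/2$, and substitute. The total rank is $O(\log^2(1/\eta))\cdot O(\log^{2m-2}(1/\eta))$.

The coordinates of $\Phi_a(x)$ are products of $m$ interpolation coefficients, which gives the running time. ∎

## 5 The Gap between Constant and Polylogarithmic Size

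The *rank* of $h_a$ is the dimension of the span of its rows, or equivalently of its columns.

**Theorem 13.** *If a kernel family is not wide and the ranks of the $h_a$ have no finite bound, then $\gamma(K)\ge\exp(-K^C)$ for all large $K$.*

*Proof.* **Reduction to one variable.** Consider the one-variable family with parameter $(a,x')$. If its ranks are unbounded, pass to it. Otherwise, choose semialgebraically boundedly many points $\xi_j(a,x')$ whose rows span all its rows. The family $h_a(x',\xi_j(a,x'),\theta)$ then has unbounded rank and one variable fewer. Both steps only restrict rows, so we may assume $m=1$. There are boundedly many arms and cut points, so the restrictions to arms have unbounded rank.

**Some singularity moves.** On an arm $J$, each column is analytic and algebraic of degree at most $D$. It continues to a meromorphic function on a compact Riemann surface that covers the sphere with at most $D$ sheets. Let $Z(\theta)\subset\mathbb C$ consist of the points over which the cover ramifies or the function has a pole. Let $Z=\bigcup_\theta Z(\theta)$.

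The sets $Z$ form a semialgebraic family. Indeed, choose the minimal polynomial $F(z,Y)$ of the column semialgebraically. Then $z\notin Z(\theta)$ exactly when the leading coefficient in $Y$ is nonzero at $z$ and the curve $F=0$ has $\deg_YF$ components over a small punctured disc about $z$. Both conditions are semialgebraic by (S1).

Suppose that every $Z$ is finite. Their sizes are then bounded. A cover is determined by its monodromy, so for each $Z$ there are boundedly many covers with a marked sheet. On each cover, the functions whose poles lie over $Z\cup\{\infty\}$ and have order at most $D$ form a space of bounded dimension. The ranks are then bounded, a contradiction.

Hence, for some $a$ and $J$, the set $Z$ contains a semialgebraic analytic arc $z(y)$ with $z'(y)\ne0$. Choose semialgebraically a column $\varphi(\cdot,y)$ whose set $Z(\theta)$ contains $z(y)$.

**Reaching the singularity.** Let $F(x,y,Y)$ be a polynomial, square-free in $Y$, that vanishes on the graph of $\varphi$ off a curve. Let $E(x,y)$ be the product of its discriminant and leading coefficient. Shrink the range of $y$ so that the degree of $E(\cdot,y)$ is constant and its distinct roots are analytic functions of $y$ that never meet. One of them is $z(y)$. Fix a point $(x_*,y_0)$, with $x_*\in J$, at which $\varphi$ is analytic and $E\ne0$.

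Let $U$ be a small disc about $z(y_0)$ whose closure contains no other root. Fix a path from $x_*$ into $U$ that avoids the roots, along which $\varphi(\cdot,y_0)$ continues to a branch that is singular at $z(y_0)$. For $y$ near $y_0$, the same path leads to a branch with a Puiseux expansion
$$\sum_{\nu\in\frac1q\mathbb Z}b_\nu(y)\,(x-z(y))^\nu ,$$
where $q$ is fixed. The coefficients are contour integrals, so they are continuous in $y$. Some $\nu\notin\{0,1,2,\dots\}$ has $b_\nu(y_0)\ne0$. Thus $|b_\nu(y)|\ge c$ on a short interval about $y_0$.

Take $K$ equally spaced points $y_j$ in this interval. The points $z_j=z(y_j)$ lie on an almost straight arc and are at least $c/K$ apart. For a unit vector $\alpha$, let $G=\sum_i\alpha_i\varphi(\cdot,y_i)$, and pick $j$ with $|\alpha_j|\ge K^{-1/2}$.

Continue $G$ along the fixed path. Then, inside $U$, approach $z_j$ along the normal to the arc until the distance is $c/(4K)$, and go $q$ times around $z_j$. The terms with $i\ne j$ are holomorphic inside this circle. The average of $G(x)(x-z_j)^{-\nu}$ over the $q$ turns therefore has absolute value $|\alpha_jb_\nu(y_j)|$. So $|G|\ge K^{-C}$ somewhere on the circle.

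**Returning to the real line.** Cover the route by a chain of $O(\log K)$ discs $D_0,D_1,\dots$, with $D_0$ centred at $x_*$ and its diameter in $J$. Each disc contains the centre of the next, and consecutive radii differ by a factor of at most two. The radii decrease geometrically along the normal, so the discs enlarged eight times can be kept at distance at least $c/K$ from all roots of all $E(\cdot,y_i)$. On the enlarged discs, the equation $F=0$ gives $|G|\le M$ with $M=K^C$.

Put $L_l=\log(M/\sup_{D_l}|G|)$. Hadamard's three-circle theorem gives $L_{l+1}\ge cL_l$. The two-constants theorem gives $L_0\ge c\log(M/\sup_J|G|)$. For the disc that contains the large value of $G$ we have $L_l=O(\log K)$. Since $l=O(\log K)$, it follows that
$$\log(M/\sup_J|G|)\le K^C .$$
This holds for every unit vector $\alpha$, which proves the theorem. ∎

## 6 From Kernels to Streaming Coresets

*Proof of Theorem 2.* The four classes are disjoint. Assume that $s_0=s(1/2)<\infty$, and let $h$ be the normalized kernel. There are three cases.

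**The ranks of the $h_a$ are bounded.** Take any points whose functions $f(x,\cdot)$ are linearly independent, and let $a$ be a $1/2$-coreset for them. Their rows in $h_a$ are independent too. So the functions $f(x,\cdot)$ span a finite-dimensional space, and the loss is in class I.

**The family is wide.** Lemma 6 gives $s(\varepsilon)\ge\varepsilon^{-c}$. For the upper bound, let $a$ be a $1/2$-coreset of the input. The sets $\{x:h_a(x,\theta)>t\}$ form a semialgebraic family, which has finite VC dimension. Hence some distribution $v$ on $O(\eta^{-2+c})$ input points agrees with $w\mu_a/W$ within $\eta$ on all these sets (Matoušek et al. 1993). Integrating over $t\in[0,1]$ shows that $u=Wv/\mu_a$ satisfies (2). The loss is in class III.

**Neither holds.** Theorem 13 and Lemma 6 give $s(\varepsilon)\ge\log^c(1/\varepsilon)$. Theorem 12 and Algorithm 1 give $s(\varepsilon)=O(\log^{2m}(1/\varepsilon))$. The loss is in class II.

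It remains to give the streaming algorithm for class II. It follows the insert-and-reduce scheme of Nasser et al. (2015).

> **Algorithm 2: Streaming-Feature-Coreset$(\varepsilon)$**
>
> Start with an empty weighted set $(P,w)$. For $n=1,2,\dots$:
>
> 1. Add the $n$th point to $(P,w)$.
> 2. Find an anchor $a$ such that, for every $\theta$,
> $$\tfrac12\max_{x\in P}w(x)f(x,\theta)\le\mathrm{cost}_a(\theta)\le2n\max_{x\in P}w(x)f(x,\theta).$$
> 3. Take $\Phi_a$ from Theorem 12 with $\eta=\varepsilon/(32n^4)$.
> 4. Replace $(P,w)$ by Feature-Coreset$(P,w,a,\Phi_a)$, and output it.

**Overview of Algorithm 2 and its correctness.** Every $1/2$-coreset of $(P,w)$ satisfies Line 2, so an anchor exists. The condition has a fixed number of variables and $O(|P|)$ polynomials of bounded degree. Cylindrical decomposition finds a solution in $|P|^{O(1)}$ time (Collins 1975).

Line 2 gives $W\le2n$ and $\mathrm{cost}_a\le2n\,\mathrm{cost}_w$. By (2), step $n$ has relative error at most $8n^2\eta=\varepsilon/(4n^2)$. The product of the factors $1\pm\varepsilon/(4n^2)$ lies in $[1-\varepsilon,1+\varepsilon]$. After step $n$ the set has $O(\log^{2m}(n/\varepsilon))$ points, so each step takes polylogarithmic time. ∎

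**Some assumption on the loss is necessary.** On the positive integers, let $f(i,j)=1+b_i\mathbf 1[i=j]$ with $b_i=\exp(-\log^2i)$. Merging all points with $b_i\le\varepsilon$ into one gives an $\varepsilon$-coreset. If $b_K>3K\varepsilon$, comparing the queries $i$ and $K+1$ shows that the unweighted input $\{1,\dots,K\}$ needs all its points. This non-semialgebraic loss therefore has $s(\varepsilon)=\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$.

## 7 Application for Kinematic Data: Pose Estimation

### 7.1 Other costs, outliers, matching and multiple bodies

Here $p,q\in\mathbb R^3$, queries are rigid motions, and $e_1$ is the first coordinate vector.

**Corollary 14.** *Let $\omega:[0,\infty)\to[0,\infty)$ be semialgebraic and bounded on bounded sets. The loss $\omega(\|gp-q\|)$ is in class I if $\omega$ is an even polynomial. Otherwise $s(\varepsilon)\ge\varepsilon^{-c}$.*

*The same lower bound holds for the two-body loss $\min_{j\le2}\|g_jp-q\|^2$, and for the closest-point loss $\min_{q\in Q}\|gp-q\|^2$, already with $Q=\{\pm e_1\}$.*

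This covers the sum of distances and the Huber, Tukey, Geman–McClure and truncated least-squares losses.

*Proof.* An even polynomial $\omega$ gives a polynomial loss, whose span is finite-dimensional. Otherwise $t\mapsto\omega(|t|)$ has a finite radius $R$ at $0$, since an entire algebraic function is a polynomial.

Take $p=0$ and $q=Nue_1$, and let $g$ translate by $Nye_1$, where $u,y\in(0,1)$. After scaling, this gives the kernel family $\omega(N|u-y|)/\beta_N$, with $\rho_N\le R/N$ everywhere. The conclusion of Lemma 10 fails, so the family is wide. The last part of Lemma 6 gives the bound.

For two bodies, take $p=0$, $q=ue_1$, and the translations by $(y\pm1)e_1$. For matching, take $p=ue_1$ and the translation by $-ye_1$. Both give the kernel $(1-|u-y|)^2$, which has $\rho\equiv0$, and the same argument applies. ∎

### 7.2 PnP coreset

Let $\pi(X,Y,Z)=(X/Z,Y/Z)$ be the perspective projection. Fix $\Lambda\ge1$ and $\Delta\ge2$. A pose $g$ *sees* a landmark $p$ if the depth $Z$ of $gp$ lies in $[1,\Delta]$ and $\|gp\|\le\Lambda Z$. For this loss the features can be written explicitly.

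**Theorem 15.** *Let $0<\varepsilon\le1/2$. Every weighted set of pairs $(p_i,q_i)\in\mathbb R^3\times\mathbb R^2$ has a reweighted subset of size $O(\Lambda^2\log\Delta\,\log^3(1/\varepsilon))$ that preserves*
$$\sum_iw_i\|\pi(gp_i)-q_i\|^2$$
*within $1\pm\varepsilon$, for every pose $g$ that sees all the $p_i$.*

*For pairs $(p_i,p_i')\in\mathbb R^3\times\mathbb R^3$, a reweighted subset of size $O(\Lambda^4\log^2\Delta\,\log^6(1/\varepsilon))$ preserves $\sum_iw_i\|\pi(gp_i)-\pi(g'p_i')\|^2$ within $1\pm\varepsilon$, for all $g,g'$ that see the respective landmarks.*

In the second statement, $p_i$ is a point of the map, $p_i'$ is the true landmark, and $g'$ is the true pose. One subset therefore serves every frame in which the landmarks stay in view.

*Proof.* Let $e_0$ range over a $1/(10\Lambda)$-net of the unit sphere, and let $z_0$ range over the powers of $1.1$ in $[1,\Delta]$. There are $O(\Lambda^2\log\Delta)$ pairs $(e_0,z_0)$. For each pair define reference depths
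$$\zeta_i=z_0+e_0\cdot p_i-\min_l e_0\cdot p_l .$$

Consider a pose that sees all landmarks, with centre $o$ and optical axis $e$. Its depths are $Z_i=e\cdot(p_i-o)$. Put $z=\min_iZ_i$. Choose a pair with $\|e-e_0\|\le1/(10\Lambda)$ and $z_0\le z<1.1z_0$. Then $|e_0\cdot(p_i-o)-Z_i|\le Z_i/10$ for every $i$. In particular, $\min_le_0\cdot(p_l-o)$ is within $z/10$ of $z$. Hence $|\zeta_i-Z_i|\le0.3Z_i$, and so $|Z_i/\zeta_i-1|<1/2$.

The $i$th loss equals $U_i(g)/Z_i^2$ for a nonnegative quadratic polynomial $U_i$. Let $T$ be the Taylor polynomial of $t^{-2}$ at $1$, of degree $k=O(\log(1/\varepsilon))$, whose relative error on $[1/2,3/2]$ is at most $\varepsilon/3$. Then
$$U_i(g)\,T(Z_i/\zeta_i)/\zeta_i^2$$
is within a factor $1\pm\varepsilon/3$ of that loss.

The depth $Z_i$ is linear in the last row of $g$, which ranges over $S^2\times\mathbb R$. These approximations thus lie in a common space of dimension $O(k^3)$. Concatenate their coordinate vectors over all pairs $(e_0,z_0)$, and take a mean coreset. It preserves each approximate cost exactly, and hence the true cost within $1\pm\varepsilon$.

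For the second statement, the loss is a nonnegative quartic divided by $Z_i^2Z_i'^2$. Apply the same approximation to both denominators, with error $\varepsilon/9$. ∎

Exact coresets of bounded size are impossible here. Restrict the landmarks to the unit ball and the queries to poses that see the whole ball, with $\Lambda\ge2$ and $\Delta\ge5$. For $p=(1/2,0,z)$, $q=0$ and translation by $t\in[3,4]$ along the optical axis, the loss is $1/(4(z+t)^2)$. These functions of $t$ are linearly independent for distinct $z$. By Theorems 2 and 15, this loss is in class II.

## 8 Conclusion

Semialgebraic losses have only four growth regimes for coreset size as a function of accuracy. Whenever the growth is subpolynomial, a mean coreset of suitable features gives exact or polylogarithmic coresets. Among pose-estimation problems, high accuracy extends to the reprojection error, and provably does not extend to robust losses, closest-point matching or multiple bodies.

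Three problems remain open: finding the optimal exponents in classes II and III from the loss, classifying losses that involve the exponential function, and classifying coresets that preserve only the optimum.
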